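\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\T}{\mathcal T}\newcommand{\cH}{\mathcal H}\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}\newcommand{\B}{\mathcal B}\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}\newcommand{\D}{\mathcal D}\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}

\title{\bf Online Inference for Drifting Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recommendation and advertising systems act on parameters that change while the data arrive. Existing confidence intervals for low-rank tensors assume a fixed parameter and need at least as many observations as it has degrees of freedom. We study tensor regression in which the low-rank coefficient follows an arbitrary $\beta$-H\"older path, and we ask how short a valid interval for a linear form of the \emph{current} coefficient can be. We construct a one-pass, finite-sample interval whose leading term, including the constant, is that of a one-dimensional problem. For forms aligned with the signal, this oracle length is attained as long as the tensor can be tracked, even when the relevant time window holds far fewer observations than there are degrees of freedom. Lower bounds show that the resulting limit on the speed of drift is sharp up to logarithms. For every linear form we also determine the second-order term up to logarithms. It is a Schatten norm of order $2+1/\beta$. This gives the optimal length for all entries and sparse contrasts of a tensor, and for all linear forms of a matrix. The main tool is a sparse-grid combination of factor estimates computed on windows of different lengths.
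\end{abstract}

\section{Introduction}

A retailer comparing two promotions needs to know which one works better today. The effects of interest form a large array, indexed for instance by product, customer action and time of day. Wen, Sun and Zhang \cite{wen} model this array as a low-rank regression tensor and give online confidence intervals for its linear forms. They are motivated by markets that change quickly, but their theory treats the tensor as constant.

Once the tensor moves, old observations become misleading. A natural response is to apply a static method to a recent window. Suppose that the tensor has side length $p$ and bounded rank, that signal and noise are comparable, and that the tensor can move by the noise level over $\tau$ observations, at constant speed. For a single drifting number, the best window has about $\tau^{2/3}$ observations. The theory of \cite{wen} requires about $p^2$ observations, which means $\tau\gtrsim p^3$. Any method that estimates the tensor within the window requires $p$ observations, which means $\tau\gtrsim p^{3/2}$. Yet the tensor itself can be tracked as soon as $\tau\gg p$. Does optimal inference require a slower environment than estimation does?

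\textbf{Our contributions:} We show that it does not. Up to logarithms, the threshold for inference is also $\tau\approx p$. At this speed the window for inference contains only about $p^{2/3}$ observations.

On the methodological side, we give up the use of a single window. Short windows give factor estimates with little lag, whose errors are small in each direction but very large in norm. Long windows give the opposite. We estimate each factor on a range of windows and multiply the estimates so that a short window in one mode is always paired with long windows in the others. A final scalar correction recovers the optimal constant.

On the theoretical side, let $w$ be the optimal half-length for one drifting number, and let $S$ be the norm of the projection of the linear form $\cH$ on the tangent space at the current tensor. Let $\lambda$ be the signal strength and $q=2+1/\beta$. Our results are as follows.
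\begin{enumerate}
\item[(1)] Finite-sample inference for every linear form. Theorem \ref{thm:main} and Corollary \ref{cor:forms} give half-length
\[
(1+\eta)\,wS+\widetilde O\big(w^2K_q/\lambda\big)+\text{a third-order remainder}
\]
for any fixed $\eta>0$. Here $K_q$ is the largest weak Schatten-$q$ norm of a slice of $\cH$ along a factor direction. No incoherence or alignment condition is needed.
\item[(2)] Matching lower bounds. Theorem \ref{thm:lower} shows that both displayed terms are necessary for each individual $\cH$. The constant in the first is exact as the error level tends to zero. For entries and sparse contrasts, the third-order term is necessary as well.
\item[(3)] A sharp speed limit. Corollary \ref{cor:threshold} locates, up to logarithms, the speed at which the oracle length $wS$ stops being attainable. There are two obstructions. Undetectable movement interacts with the curvature of the low-rank model, and untracked movement acts as additional noise (Theorem \ref{thm:selfnoise}).
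\end{enumerate}
All proofs are in the Supplementary Material.

\section{Related Literature}

Our work is connected to three lines of research.

\textbf{Statistical Inference for Low-Rank Models.} Offline inference for Tucker tensors is developed in \cite{xzz,az,mx,xch}. In particular, Ma and Xia \cite{mx} relate the tangent projection to the Cram\'er--Rao bound. Online procedures are given in \cite{wen} for tensors and in \cite{peng} for matrices. All these results concern a fixed parameter that can be estimated from the available sample. We use the debiased observations of \cite{wen}, and we replace their spectral projection by the reconstruction formula of the Cross and ISLET methods \cite{cross,islet}.

\textbf{Learning and Inference under Drift.} The trade-off between lag and noise in estimation is well understood \cite{bl,cdh}. Low-rank versions appear in \cite{xd}, and adaptive tensor prediction is studied in \cite{qc}. Chen and He \cite{ch} test time-varying sparse coefficients by debiasing within a local window. For one drifting number, optimal intervals follow from the modulus of continuity \cite{donoho,ak}, and they cannot adapt to unknown smoothness \cite{low}. Our benchmark $w$ and its kernel come from that theory. We know of no earlier optimal intervals, or lower bounds, for linear forms of a drifting low-rank parameter.

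\textbf{Estimation of Nonlinear Functionals.} A linear form of a low-rank tensor is a polynomial in its factors. Smooth functionals of a fixed high-dimensional parameter are treated in \cite{kz}. The combination rule that we apply to time windows is Smolyak's \cite{smolyak}. It also underlies multi-index Monte Carlo \cite{mimc}, and a related hyperbolic truncation is used for higher-order influence functions \cite{robins}. Our second-order lower bound uses the sign mixtures of \cite{is}, with the variance matching that is customary in random-design regression \cite{vv}.

\section{Online Low-Rank Tensor Tracking}

\subsection{Drifting Low-Rank Tensor Models}

At time $t=1,2,\dots$ we observe $\X_t\in\mathbb R^{p_1\times p_2\times p_3}$ and
\[
y_t=\ip{\X_t}{\T_t}+\xi_t .
\]
The target is $\ip{\cH}{\T_t}$ for a given tensor $\cH$. We write $p=\max_kp_k$. Matrices are the case $p_3=1$. The mode-$k$ matricization is $\mathcal M_k$, and its column space is called the mode-$k$ span.

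\begin{assumption}\label{as:model}
(1) The entries of all the $\X_t$ and the variables $\xi_t$ are independent and centered. The entries of $\X_t$ have variance $1$ and sub-Gaussian parameter $1$. Each $\xi_t$ has sub-Gaussian parameter at most $\sigma$, and its law may depend on $t$.

(2) Each $\T_t$ has Tucker rank $r=(r_1,r_2,r_3)$, and the nonzero singular values of its matricizations lie in $[\lambda,\kappa\lambda]$.

(3) The path is nonrandom, and $\fn{\T_t-\T_s}\le\Delta|t-s|^\beta$ for all $s,t\ge0$, where $\Delta>0$ and $0<\beta\le1$.
\end{assumption}

The parameters in this assumption are known. Fix a level $\alpha\le0.05$ and a tolerance $\eta\in(0,1]$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,\kappa,\beta,\eta$. Put $\ell=\log(4/\alpha)$ and $q=2+1/\beta$. Define $w$ and the weights $f_u$ by
\begin{equation}\label{eq:w}
f_u=(w-\Delta u^\beta)_+,\qquad \sum_{u=0}^\infty f_u^2=2\sigma^2\ell .
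\end{equation}
As $w/\sigma\to0$ we have $w^q\sim(\beta+1)(2\beta+1)\beta^{-2}\sigma^2\ell\Delta^{1/\beta}$. For Lipschitz drift this reads $w\sim(6\sigma^2\Delta\ell)^{1/3}$.

Let $b=\lceil50/\eta\rceil$, and let $n$ be the smallest multiple of $b$ that is at least $(w/\Delta)^{1/\beta}$. Let $J(\rho)$ be the smallest integer $J\ge0$ with $2^{(2\beta+1)J}\ge\rho$. Our shortest window has length $n$, and our longest has length $N=2^{J(p)}n$.

\subsection{Online Low-Rank Tensor Estimation}

Let $\T^\circ$ be a pilot estimate of rank $r$, with orthonormal factor matrices $V_1,V_2,V_3$. For an observation that arrives after the pilot is computed, the tensor
\begin{equation}\label{eq:Z}
\Z_s=\T^\circ+\big(y_s-\ip{\X_s}{\T^\circ}\big)\X_s
\end{equation}
is unbiased for $\T_s$. From any tensor $\Z$ we extract a core and three matrices,
\[
\B(\Z)=\Z\times_{k\in[3]}V_k^\top,\qquad
M_k(\Z)=(I-V_kV_k^\top)\,\mathcal M_k\big(\Z\times_{l\ne k}V_l^\top\big).
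\]
Together they contain $O(p)$ numbers. Write $B_k=\mathcal M_k(\B)$, and let $B_k^+$ be its pseudoinverse. Define
\[
\chi(\Z)=\Big(\B(\Z),\ \big(V_k+M_k(\Z)B_k(\Z)^+\big)_{k\in[3]}\Big),\qquad
\Phi(\B,A_1,A_2,A_3)=\B\times_{k\in[3]}A_k .
\]
The reconstruction map is $R=\Phi\circ\chi$.

\begin{algo}[Tracking]\label{alg:track}
Start from $\T^{(0)}$. For $i=0,1,\dots$, take $\T^\circ=\T^{(i)}$, let $\bar\Z$ be the average of $\Z_s$ over $iN<s\le(i+1)N$, and set $\T^{(i+1)}=R(\bar\Z)$.
\end{algo}

\subsection{Convergence Analysis}

As in \cite{wen}, we assume that an initial estimate is available.

\begin{assumption}\label{as:init}
$\T^{(0)}$ has rank $r$ and $\fn{\T^{(0)}-\T_0}\le\min(\sigma,\lambda/16)$.
\end{assumption}

\begin{assumption}\label{as:speed}
$\varepsilon:=wp^{1/q}\le c\min(\sigma,\lambda)$ for a sufficiently small $c$, and $\log(t/\alpha)\le p$.
\end{assumption}

When $\lambda\gtrsim\sigma$, the first condition says that $\tau:=(\sigma/\Delta)^{1/\beta}$ is at least a constant times $p\ell$.

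\begin{theorem}\label{thm:track}
Under Assumptions \ref{as:model}--\ref{as:speed}, with probability at least $1-\alpha/20$, we have $\fn{\T^{(i)}-\T_{iN}}\le C\varepsilon$ for all $1\le i\le t/N$.
\end{theorem}

This is the usual nonparametric rate for $p$ drifting parameters. It exceeds $w$ by the factor $p^{1/q}$. Part of the error is an unknown lag, so it cannot be removed by a bias formula.

\section{Online Statistical Inference for Drifting Tensors}

Let $\T$ have rank $r$. Let $P_\T$ be the orthogonal projection on the tangent space at $\T$, which is the range of $D\Phi$. A \emph{slice of $\cH$ along $\T$} is a matrix $\cH\times_kx^\top$, where $k\in[3]$ and $x$ is a unit vector in the mode-$k$ span of $\T$. With $s_\rho$ denoting the $\rho$th singular value, define
\[
S(\cH;\T)=\fn{P_\T\cH},\qquad K(\cH;\T)=\max_{\text{slices }A}s_1(A),\qquad
K_q(\cH;\T)=\max_{\text{slices }A}\ \max_{\rho\ge1}\rho^{1/q}s_\rho(A).
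\]
We omit $\T$ when it is the current tensor $\T_t$. The spectral norm $\|\cH\|$ is the maximum of $\ip{\cH}{x_1\otimes x_2\otimes x_3}$ over unit vectors. One always has $S\lesssim K\le\|\cH\|$.

\subsection{Constructing Multiscale Estimators}

The procedure takes a decomposition $\cH=\sum_{i=1}^m\cH_i$ in which all Tucker ranks of $\cH_i$ are at most $\rho_i\le p$. The decomposition may depend on the pilot. The basic choice is $m=1$. Put
\[
\nu_i=(w/\lambda)\rho_i^{1/q}\log(2\rho_i),\qquad F_\cH(\Z)=\ip{\cH}{R(\Z)}.
\]
For $k=0,\dots,4$, \emph{class $k$} consists of the times $s\equiv k\pmod b$. All other times are \emph{main}. Let $W(L)$ be the latest block $((j-1)L,jL]$, with $j$ an integer, that is complete at time $t$.

\begin{algo}[Confidence interval at time $t\ge4N$]\label{alg:ci}\leavevmode
\begin{enumerate}
\item \emph{Pilot and core.} Use $\T^\circ=\T^{(\lfloor t/N\rfloor-3)}$ to define $\Z_s$ and $R$. Let $\widehat\B$ be the core of the class-$0$ average of $\Z_s$ over $W(n)$.
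\item For each piece $\cH_i$, put $J=J(\rho_i)$. Let $\Pi_k$ project on the sum of the mode-$k$ spans of $\cH_i$ and $\T^\circ$, and let $\Pi\Z=\Z\times_{k\in[3]}\Pi_k$.
\begin{enumerate}
\item \emph{Gradient.} Let $\bar\Z$ be the class-$4$ average over the block of length $2^Jn$ preceding $W(2^Jn)$. Set $\bar\T_i=R(\Pi\bar\Z)$, $\widehat\Q_i=\nabla F_{\cH_i}(\bar\T_i)$ and $\widehat K_i=K(\cH_i;\bar\T_i)$.
\item \emph{Factors.} For $k\in[3]$ and $0\le j\le J$, let $\bar\Z_{k,j}$ be the class-$k$ average over $W(2^{J-j}n)$. Set $\widehat A_{k,j}=V_k+M_k(\Pi\bar\Z_{k,j})\widehat B_k^+$ and $\widehat A_{k,-1}=0$.
\item \emph{Sparse grid.} Set
\begin{equation}\label{eq:grid}
\widetilde\T_i=\sum_{j_1+j_2+j_3\le J}\widehat\B\times_{k\in[3]}\big(\widehat A_{k,j_k}-\widehat A_{k,j_k-1}\big).
\end{equation}
\end{enumerate}
\item \emph{Correction.} Let $\widehat\Q=\sum_i\widehat\Q_i$. Output $[\hat h-\hat d,\hat h+\hat d]$, where
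\begin{align*}
\hat h&=\sum_i\ip{\cH_i-\widehat\Q_i}{\widetilde\T_i}
+\frac{\sum_{s\le t\text{ main}}f_{t-s}\ip{\widehat\Q}{\Z_s}}{\sum_{s\le t\text{ main}}f_{t-s}},\\
\hat d&=(1+\eta/4)\,w\fn{\widehat\Q}+C_1w\sum_i\big(\nu_i\widehat K_i+\nu_i^2\|\cH_i\|\big).
\end{align*}
\end{enumerate}
\end{algo}

\begin{remark}[Why many windows are used]
Consider a bilinear form $x_1^\top Ax_2$ in two drifting vectors. If both are estimated on a window of length $n$, the product of the two noise terms has size about $w^2\fn A$. In \eqref{eq:grid} the first-order errors telescope to those of the shortest window. The second-order errors that remain pair windows of lengths $2^jn$ and about $2^{J-j}n$. They have size $w^2(2^{\beta J}\|A\|+2^{-J/2}\fn A)$. If $A$ has $\rho$ singular values equal to one, the best $J$ gives $w^2\rho^{1/q}$ in place of $w^2\rho^{1/2}$.
\end{remark}

\subsection{Coverage and Length}

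Our main result is the following finite-sample guarantee.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:model}--\ref{as:speed} hold, that $t\ge4N$ and $m\le1/\alpha$, and that $C_1$ is a sufficiently large constant. With probability at least $1-\alpha$,
\[
|\hat h-\ip{\cH}{\T_t}|\le\hat d\le(1+\eta)\,wS(\cH)+Cw\sum_{i=1}^m\big(\nu_iK(\cH_i)+\nu_i^2\|\cH_i\|\big).
\]
\end{theorem}

Two choices of the decomposition are of particular interest.

\begin{corollary}\label{cor:forms}
Under Assumptions \ref{as:model}--\ref{as:speed} and for $t\ge4N$, the bound in Theorem \ref{thm:main} can be made equal to the following.
\begin{enumerate}
\item[(a)] If the Tucker ranks of $\cH$ are at most $\rho$, then with $C_\rho$ depending also on $\rho$,
\[
(1+\eta)wS+C_\rho\big(w^2K/\lambda+w^3\|\cH\|/\lambda^2\big).
\]
\item[(b)] For every $\cH$, provided that $\alpha\le c/\log(2p)$,
\[
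(1+\eta)wS+C\log^3(2p)\big(w^2K_q/\lambda+w\varepsilon^2\|\cH\|/\lambda^2\big).
\]
For matrices the last term can be omitted.
\end{enumerate}
\end{corollary}

\begin{remark}[Online implementation]
Each observation is used with at most four pilots, and $\widehat\Q$ is known before the main window begins. The algorithms therefore run in one pass. Apart from the pieces of $\cH$, they store $O(p+n+\sum_i\rho_i\log(2\rho_i))$ numbers. The quantity $\widehat K_i$ is computable up to a constant factor from $r_1+r_2+r_3$ matrix norms. Tensor spectral norms are hard to compute, but any upper bound on $\|\cH_i\|$ may be used, and it then replaces $\|\cH_i\|$ in the theorem. Running the procedure at level $\alpha/t_{\max}$ gives simultaneous coverage for $4N\le t\le t_{\max}$, and so permits continuous monitoring.
\end{remark}

\subsection{Optimality}

In this subsection the design is standard Gaussian and $\kappa\ge4$. Fix a tensor $\T$ of rank $r$ whose nonzero mode singular values lie in $[2\lambda,\kappa\lambda/2]$, and let $t>\max\{p,(\lambda/\Delta)^{1/\beta}\}$. Call a path and noise law \emph{admissible} if they satisfy Assumption \ref{as:model} and $\T_0=\T$. Call an interval $I$, computed from the data up to time $t$, \emph{valid} if it contains $\ip{\cH}{\T_t}$ with probability at least $1-\alpha$ in every admissible case. It may use $\T$ and unlimited memory and computation.

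\begin{theorem}\label{thm:lower}
Suppose $w\le c\min(\sigma,\lambda)$. Let $\E_0$ refer to the constant path $\T_s\equiv\T$ with $N(0,\sigma^2)$ noise. For every $\cH$, every valid interval satisfies the following.
\begin{enumerate}
\item[(a)] $\E_0|I|\gtrsim wS+w^2K/\lambda+w^3\|\cH\|/\lambda^2$.
\item[(b)] If $\alpha\le\alpha_0(\eta)$, then $\frac12\E_0|I|\ge(1-\eta)wS-C(w^2K/\lambda+w^3\|\cH\|/\lambda^2)$.
\item[(c)] If $A$ is a slice of $\cH$ along $\T$ and $w\rho^{1/(2q)}\le c\min(\sigma,\lambda)$, then
\[
\E_0|I|\gtrsim\ell^{-2/q}w^2\rho^{1/q}s_\rho(A)/\lambda .
\]
Under Assumption \ref{as:speed} it follows that $\E_0|I|\gtrsim\ell^{-2/q}w^2K_q/\lambda$.
\end{enumerate}
\end{theorem}

Thus Corollary \ref{cor:forms}(a) is optimal up to constants for entries and sparse contrasts, which are the examples in \cite{wen}. For an entry of a rank-one tensor whose factors have coordinates of order $p^{-1/2}$, the optimal length is of order $w/p+w^3/\lambda^2$. For every linear form of a matrix, it is $wS+w^2K_q/\lambda$ up to logarithms. For a tensor form of large rank, our bounds match up to logarithms unless the last term of Corollary \ref{cor:forms}(b) dominates. We do not know the sharp form of that term.

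The lower bounds hold at a constant path. A valid interval therefore cannot shorten itself when the data show no drift, and a bound such as $\Delta$ has to be supplied.

The next result describes the second obstruction. It holds for every $\sigma>0$.

\begin{theorem}\label{thm:selfnoise}
Let $p_1=p\ge C$, $\cH=\T/\fn\T$ and $\Delta\le\sigma'\le c\min(\Delta p^\beta,\lambda)$. For every valid interval there is an admissible path with $S(\cH)=1$ on which, with $N(0,\sigma^2)$ noise, $\E|I|\gtrsim(\sigma'^2\Delta^{1/\beta})^{1/q}$.
\end{theorem}

When $\Delta p^\beta\le\lambda$, the length must be at least of order $\Delta p^{2\beta/q}$ even if the noise is negligible. For $\sigma\le\Delta p^\beta$, Theorem \ref{thm:main} attains this up to logarithms when it is run with the noise bound $C\Delta(p\ell)^\beta$, provided that this bound is at most $\lambda$.

We can now state the speed limit for oracle inference.

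\begin{corollary}\label{cor:threshold}
Let $p_1=p_2=p\to\infty$ and $\alpha\to0$. Put $\mu=\min(\sigma,\lambda)$, and suppose that $w\ell^{3/2}/\mu\to0$ and $4N\le t\le\alpha e^p$.
\begin{enumerate}
\item[(a)] If $(\varepsilon/\mu)\log p\to0$, then half-length $(1+o(1))wS$ is attained for every $\cH$ with $\|\cH\|=O(S)$. On the constant path, every valid interval for such a form has expected half-length at least $(1-o(1))wS$.
\item[(b)] If $(\varepsilon/\mu)\ell^{-3/2}\to\infty$, there is a form $\cH$ such that every valid interval has $\E|I|/(wS)\to\infty$ on some admissible path with $\|\cH\|\le S$.
\end{enumerate}
\end{corollary}

For $\lambda\gtrsim\sigma$ we have $(\varepsilon/\mu)^q\asymp p\ell/\tau$. The threshold is then $\tau\approx p$ for every $\beta$, as announced in the Introduction.

\newpage
\begin{center}{\large\bf Supplementary Material for Online Inference for Drifting Tensors}\end{center}
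\appendix

Section \ref{sec:lemmas} collects three lemmas. Sections \ref{sec:ptrack}--\ref{sec:pforms} prove the upper bounds. Sections \ref{sec:plower}--\ref{sec:pthreshold} prove the lower bounds and the speed limit. We rescale so that $\lambda=1$. The constant in Assumption \ref{as:speed} is chosen after all the others.

\section{Some Lemmas}\label{sec:lemmas}

The sum in \eqref{eq:w} has at least $2\sigma^2\ell/w^2$ nonzero terms. For $w\le c\sigma$ this gives
\begin{equation}\label{eq:scales}
w\asymp\Delta n^\beta\asymp\sigma\sqrt{\ell/n},\qquad w^q\asymp\sigma^2\ell\Delta^{1/\beta},\qquad n/b\ge\ell,\qquad\Delta\le w .
\end{equation}
For $J=J(\rho)$ we also have
\begin{equation}\label{eq:J}
\sqrt\rho\,2^{-J/2}\le2^{\beta J}\asymp\rho^{1/q}.
\end{equation}
Let $\cC$ be an $r_1\times r_2\times r_3$ core. Expanding into rank-one terms shows that
\begin{equation}\label{eq:multi}
|\ip{\G}{\cC\times_{k\in[3]}Y_k}|\lesssim\|\G\|\,\fn\cC\prod_k\fn{Y_k}.
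\end{equation}
If the columns of some $Y_k$ lie in the mode-$k$ span of $\T$, then \eqref{eq:multi} holds with $K(\G;\T)$ in place of $\|\G\|$.

In the next two lemmas, the nonzero mode singular values of $\T^\circ$ lie in $[1/2,2\kappa]$, and $\mathbb B$ is the Frobenius ball of radius $1/4$ around $\T^\circ$. The statistics $(\B,M_1,M_2,M_3)$ are the coordinates of an orthogonal projection $\mathsf S$ of rank $O(p)$ that fixes $\T^\circ$, and $\chi=\chi\circ\mathsf S$. For $\Pi$ as in Algorithm \ref{alg:ci}, the projections $\mathsf S$ and $\Pi$ commute, $\mathsf S\Pi$ has rank $O(\rho_i)$, and $\Pi\mathbb B\subset\mathbb B$.

\begin{lemma}\label{lem:chart}
On $\mathbb B$, the first two derivatives of $\chi$ and $R$ are bounded by a constant, and $R$ takes values of rank $r$. If $\T\in\mathbb B$ has rank $r$, then $R(\T)=\T$, and $\Q=\nabla F_\cH(\T)$ satisfies
\[
P_\T\Q=P_\T\cH,\qquad\fn\Q\le(1+C\fn{\T-\T^\circ})\,S(\cH;\T).
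\]
\end{lemma}
\begin{proof}
The maps $\B$ and $M_k$ are linear contractions, and $s_{r_k}(B_k)\ge1/4$ on $\mathbb B$. Hence $B_k^+=B_k^\top(B_kB_k^\top)^{-1}$ has bounded derivatives. The factors $A_k$ in $\chi(\Z)$ satisfy $V_k^\top A_k=I$. The first sentence follows.

Write $\T=\cC\times_kU_k$. The core $\B(\T)=\cC\times_kV_k^\top U_k$ has full ranks, so each $V_k^\top U_k$ is invertible. With $A_k=U_k(V_k^\top U_k)^{-1}$ we get $\T=\B\times_kA_k$ and $M_k(\T)=(A_k-V_k)B_k$. Thus $\chi(\T)=(\B,A_1,A_2,A_3)$ and $R(\T)=\T$.

It follows that $DR(\T)$ maps into the tangent space and fixes it. Therefore $\Q=DR(\T)^\top P_\T\cH$ and $P_\T\Q=P_\T\cH$. At the pilot,
\[
DR(\T^\circ)\Z=\B(\Z)\times_kV_k+\sum_k\B(\T^\circ)\times_k\big(M_k(\Z)B_k(\T^\circ)^+\big)\times_{l\ne k}V_l .
\]
Since $B_k^+B_k$ is an orthogonal projection, this is a sum of orthogonal projections of $\Z$ on mutually orthogonal spaces. Hence $\|DR(\T)\|\le1+C\fn{\T-\T^\circ}$.
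\end{proof}

\begin{lemma}\label{lem:stab}
Let $\Pi$ be formed from $\cH$ and $\T^\circ$. Let $\T,\bar\T\in\mathbb B$ have rank $r$, with $\fn{\bar\T-\Pi\T}\le a\le1$. Put $K=K(\cH;\T)$, $\bar K=K(\cH;\bar\T)$ and $\bar\Q=\nabla F_\cH(\bar\T)$. Then $\Pi\bar\Q=\bar\Q$, and
\[
\fn{\bar\Q}\lesssim\bar K,\qquad\fn{\bar\Q-\nabla F_\cH(\T)}\lesssim aK+a^2\|\cH\|,\qquad K+a\|\cH\|\asymp\bar K+a\|\cH\| .
\]
\end{lemma}
\begin{proof}
Replacing $\Z$ by $\Pi\Z$ leaves the core in $\chi(\Z)$ unchanged and multiplies the factors by $\Pi_k$. Since $\cH=\Pi\cH$, we have $F_\cH=F_\cH\circ\Pi$. So every gradient of $F_\cH$ is fixed by $\Pi$, and $\nabla F_\cH(\T)=\nabla F_\cH(\Pi\T)$.

Let $A_k$ and $\bar A_k$ be the factors in $\chi(\T)$ and $\chi(\bar\T)$. The two cores differ by $O(a)$, and $\bar A_k=\Pi_kA_k+E_k$ with $\fn{E_k}\lesssim a$. In any contraction with $\cH$, the matrix $\Pi_kA_k$ may be replaced by $A_k$. Both $A_k$ and $\bar A_k$ have singular values in $[1,C]$, so the comparison of $K$ and $\bar K$ follows.

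Put $\varphi=\ip\cH\Phi$, so that $\nabla F_\cH=D\chi^\top\nabla\varphi$. By \eqref{eq:multi}, $\nabla\varphi$ has norm $O(\bar K)$ at $\chi(\bar\T)$ and $O(K)$ at $\chi(\Pi\T)$. Expand the difference of its values in a unit direction by multilinearity. Every term contains a perturbation of size $O(a)$. A term that retains some $A_k$ is $O(aK)$. A term that retains none contains at least two of the $E_k$, and so is $O(a^2\|\cH\|)$. Finally, $D\chi$ is bounded and changes by $O(a)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix the pilot. Let $\Xi$ be the average of $\Z_s-\T_s$ over $n'$ later times at which $\fn{\T_s-\T^\circ}\le2\sigma$. If $L$ is a fixed linear map of rank at most $d$ and $2\le x\le n'$, then
\[
\big(\E\|L\Xi\|^x\big)^{1/x}\lesssim\|L\|\,\sigma\sqrt{dx/n'} .
\]
\end{lemma}
\begin{proof}
With $\D_s=\T_s-\T^\circ$, we have
\begin{equation}\label{eq:noise}
\ip\G{\Z_s-\T_s}=(\xi_s+\ip{\X_s}{\D_s})\ip{\X_s}\G-\ip{\D_s}\G .
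\end{equation}
These variables are independent and centered, with sub-exponential norm $O(\sigma\fn\G)$. Bernstein's inequality \cite[Section 2.8]{versh} bounds the $L^x$ norm of their average by $C\sigma\fn\G(\sqrt{x/n'}+x/n')$. This is the case $d=1$. In general, apply the triangle inequality in $L^{x/2}$ to the squared coordinates of $L\Xi$.
\end{proof}

The lemma does not require $n'\ge d$. This is what allows us to use very short windows.

\section{Proof of Theorem \ref{thm:track}}\label{sec:ptrack}

By \eqref{eq:scales} and \eqref{eq:J}, $\Delta N^\beta+\sigma\sqrt{p/N}\lesssim\varepsilon$. In particular, $N/p$ exceeds any required constant.

Suppose that $\fn{\T^{(i)}-\T_{iN}}\le\min(\sigma,1/16)$. Then $\fn{\T^{(i)}-\T_s}\le2\min(\sigma,1/16)$ throughout the next block. Apply Lemma \ref{lem:conc} with $d=1$ and $x=Cp$ to each point of a $1/2$-net of the unit sphere in the range of $\mathsf S$. Markov's inequality and a union bound give $\fn{\mathsf S\Xi}\lesssim\sigma\sqrt{p/N}$, except with probability $e^{-2p}$. Adding the drift within the block yields $\fn{\mathsf S\bar\Z-\mathsf S\T_{(i+1)N}}\lesssim\varepsilon$. Lemma \ref{lem:chart} now gives
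\[
\fn{\T^{(i+1)}-\T_{(i+1)N}}\le C\varepsilon\le\min(\sigma,1/16).
\]
Induction proves the theorem, since the total failure probability is at most $te^{-2p}\le\alpha/20$. \qed

\section{Proof of Theorem \ref{thm:main}}

Condition on the data that determine the pilot, and suppose that the bound of Theorem \ref{thm:track} holds for it. All the other observations in Algorithm \ref{alg:ci} come from $(t-3N,t]$ and are independent of the pilot. They satisfy $\fn{\T_s-\T^\circ}\lesssim\varepsilon$. Write $\T=\T_t$ and $\chi(\T)=(\B,A_1,A_2,A_3)$.

Steps 1--4 concern one piece, and we omit its index. Put
\[
a=w2^{\beta J},\qquad\gamma=2^{-(\beta+1/2)J}.
\]
Then $w\le a\lesssim\varepsilon$, $(J+1)a\lesssim\nu$ and $\gamma\sqrt\rho\le1$. We will use the fact that a random variable exceeds $e^2$ times its $L^\ell$ norm with probability at most $e^{-2\ell}$.

\subsection{Step 1: the core and the gradient}

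Apply Lemma \ref{lem:conc} with $x=\ell$ to classes $0$ and $4$, and add the drift. Each of the following bounds fails with probability at most $e^{-2\ell}$:
\begin{equation}\label{eq:good}
\fn{\widehat\B-\B}\lesssim w,\qquad
\fn{\mathsf S\Pi(\bar\Z-\T)}\lesssim w2^{\beta J}+w\sqrt\rho\,2^{-J/2}\lesssim a .
\end{equation}
Condition on these two classes and assume \eqref{eq:good}. Lemma \ref{lem:chart} gives $\fn{\bar\T-\Pi\T}\lesssim a$.

Let $\G=\cH-\widehat\Q$ and $\Q=\nabla F_\cH(\T)$. By Lemma \ref{lem:chart}, $P_\T\G=P_\T(\Q-\widehat\Q)$. Lemma \ref{lem:stab} therefore gives $\Pi\G=\G$ and
\begin{equation}\label{eq:G}
S(\G)\le\fn{\Q-\widehat\Q}\lesssim aK(\cH)+a^2\|\cH\|,\qquad K(\G)\lesssim K(\cH)+a\|\cH\|,\qquad\|\G\|\lesssim\|\cH\| .
\end{equation}
It also gives
\begin{equation}\label{eq:Khat}
\nu\widehat K+\nu^2\|\cH\|\asymp\nu K(\cH)+\nu^2\|\cH\| .
\end{equation}

\subsection{Step 2: errors of the factor estimates}

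Let $E_{k,j}=\widehat A_{k,j}-\Pi_kA_k$ for $j\ge0$, and let $E_{k,-1}=0$. We have $\widehat B_k\widehat B_k^+=I$ and $M_k(\Pi\T)=(\Pi_kA_k-V_k)B_k$. Hence
\[
E_{k,j}=\Big[M_k\big(\Pi(\bar\Z_{k,j}-\T)\big)+(\Pi_kA_k-V_k)(B_k-\widehat B_k)\Big]\widehat B_k^+ .
\]
Split $E_{k,j}$ into its conditional mean $L_{k,j}$ and its centered part $\Xi_{k,j}$. The window lies within $2\cdot2^{J-j}n$ steps of $t$, so
\begin{equation}\label{eq:lag}
\fn{L_{k,j}}\lesssim\Delta(2^{J-j}n)^\beta+w\lesssim a2^{-\beta j}.
\end{equation}
Since $w2^{-(J-j)/2}=\gamma a2^{j/2}$, Lemma \ref{lem:conc} with $d=1$ and with $d=O(\rho)$ gives, for any fixed matrix $Y$,
\begin{equation}\label{eq:fluct}
\|\ip Y{\Xi_{k,j}}\|_{L^\ell}\lesssim\gamma a2^{j/2}\fn Y,\qquad
\big\|\fn{\Xi_{k,j}}\big\|_{L^\ell}\lesssim a2^{j/2}.
\end{equation}
Variables with different values of $k$ are conditionally independent.

\subsection{Step 3: cancellation on the sparse grid}

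For $\Gamma\subset[3]$, define the multilinear form
\[
\Psi_\Gamma\big((Y_k)_{k\in\Gamma}\big)=\ip\G{\widehat\B\times_{k\in\Gamma}Y_k\times_{k\notin\Gamma}A_k}.
\]
Let $\|\Psi_\Gamma\|$ be its supremum over arguments of unit Frobenius norm. The tensors $(\widehat\B-\B)\times_kA_k$ and $\B\times_kY_k\times_{l\ne k}A_l$ are tangent at $\T$. Together with \eqref{eq:multi}, this shows that $|\Psi_\emptyset-\ip\G\T|\lesssim wS(\G)$ and
\begin{equation}\label{eq:Psi}
\|\Psi_\Gamma\|\lesssim
\begin{cases}S(\G)+wK(\G),&|\Gamma|=1,\\ K(\G),&|\Gamma|=2,\\ \|\G\|,&|\Gamma|=3.\end{cases}
\end{equation}
Substitute $\widehat A_{k,j}-\widehat A_{k,j-1}=\Pi_kA_k1\{j=0\}+E_{k,j}-E_{k,j-1}$ into \eqref{eq:grid}. Using $\G=\Pi\G$ and collecting terms, we obtain
\begin{equation}\label{eq:expand}
\ip\G{\widetilde\T}=\Psi_\emptyset+\sum_{\Gamma\ne\emptyset}\ \sum_{\mathbf j\in\mathbb Z_{\ge0}^\Gamma}c_{\mathbf j}\,\Psi_\Gamma\big((E_{k,j_k})_{k\in\Gamma}\big),\qquad
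c_{\mathbf j}=\sum_{\mathbf e\in\{0,1\}^\Gamma}(-1)^{|\mathbf e|}1\{|\mathbf j|+|\mathbf e|\le J\}.
\end{equation}
Here $|\mathbf j|$ is the sum of the coordinates. The coefficient $c_{\mathbf j}$ vanishes unless $J-|\Gamma|<|\mathbf j|\le J$. Each $\Gamma$ therefore contributes $O((J+1)^{|\Gamma|-1})$ terms, with $|c_{\mathbf j}|\le8$.

Fix one such term and split each of its arguments as in Step 2. By \eqref{eq:lag} and $|\mathbf j|\ge J-2$, the part that contains only conditional means is $O(\|\Psi_\Gamma\|a^{|\Gamma|}2^{-\beta J})$. Every other part contains some $\Xi_{k,j_k}$. Condition on the remaining arguments and apply the first bound in \eqref{eq:fluct}. Then bound the norms of the remaining arguments by \eqref{eq:lag} or by the second bound in \eqref{eq:fluct}, using independence. Since $|\mathbf j|\le J$, the $L^\ell$ norm of this part is at most a constant times
\[
\|\Psi_\Gamma\|\,\gamma a^{|\Gamma|}2^{J/2}=\|\Psi_\Gamma\|\,a^{|\Gamma|}2^{-\beta J}=\|\Psi_\Gamma\|\,wa^{|\Gamma|-1}.
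\]
Now sum over \eqref{eq:expand}, and use \eqref{eq:Psi} and then \eqref{eq:G}. Except with probability $e^{-2\ell}$,
\begin{equation}\label{eq:rem}
|\ip\G{\widetilde\T-\T}|\lesssim w\big(S(\G)+\nu K(\G)+\nu^2\|\G\|\big)\lesssim w\big(\nu K(\cH)+\nu^2\|\cH\|\big).
\end{equation}

\subsection{Step 4: a data-driven bound}

By \eqref{eq:Khat}, the right-hand side of \eqref{eq:rem} is at most $C_1w(\nu\widehat K+\nu^2\|\cH\|)$ when $C_1$ is large enough.

\subsection{Step 5: the leading term}

We restore the piece indices. The error is
\[
\hat h-\ip\cH\T=\sum_i\ip{\cH_i-\widehat\Q_i}{\widetilde\T_i-\T}+\frac{\sum'f_{t-s}\ip{\widehat\Q}{\Z_s-\T}}{\sum'f_{t-s}},
\]
where $\sum'$ runs over main times $s\le t$. Step 4 controls the first sum. For the second, we may assume $\widehat\Q\ne0$. Note that $\widehat\Q$ is independent of the main observations.

Because $f_u$ is nonincreasing, each residue class contributes at most $w^2+2\sigma^2\ell/b$ to $\sum f_u^2$. Hence
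\[
\textstyle\sum'f_{t-s}^2\ge(1-\eta/8)\,2\sigma^2\ell .
\]
Let $Y_s=\ip{\widehat\Q}{\Z_s-\T_s}/\fn{\widehat\Q}$. By \eqref{eq:noise}, $Y_s$ has variance at most $\sigma^2+C\varepsilon^2$ and sub-exponential norm $O(\sigma)$. The ratios $w/\sigma$ and $\varepsilon/\sigma$ are small, so for $|z|\le w/\sigma^2$ a Taylor expansion gives
\[
\log\E e^{zY_s}\le z^2(\sigma^2+C\varepsilon^2)/2+C|z|^3\sigma^3\le(1+\eta/10)z^2\sigma^2/2 .
\]
Take $z=\pm f_{t-s}/\sigma^2$ and apply Markov's inequality to the product. Except with probability $2e^{-\ell}=\alpha/2$,
\[
\textstyle\big|\sum'f_{t-s}Y_s\big|\le(2+\eta/10)\sigma^2\ell\le(1+\eta/4)\sum'f_{t-s}^2 .
\]
Whenever $f_{t-s}>0$, we have $\fn{\T_s-\T}\le w-f_{t-s}$. The second term of the error is therefore at most
\[
\fn{\widehat\Q}\,\frac{\sum'f_{t-s}(w-f_{t-s})+(1+\eta/4)\sum'f_{t-s}^2}{\sum'f_{t-s}}\le(1+\eta/4)\,w\fn{\widehat\Q}.
\]
This proves that $|\hat h-\ip\cH\T|\le\hat d$.

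To bound $\hat d$, note that $\nabla F_\cH(\T)$ is linear in $\cH$. Lemma \ref{lem:chart} and \eqref{eq:G} give
\[
\fn{\widehat\Q}\le(1+C\varepsilon)S(\cH)+C\sum_i\big(\nu_iK(\cH_i)+\nu_i^2\|\cH_i\|\big).
\]
Together with \eqref{eq:Khat}, this is the stated bound. The total failure probability is at most $\alpha/20+(2m+1)\alpha^2/16+\alpha/2<\alpha$. \qed

\section{Proof of Corollary \ref{cor:forms}}\label{sec:pforms}

Part (a) is the case $m=1$.

For (b), let $\cH^\perp=\cH\times_{k\in[3]}(I-V_kV_k^\top)$. The mode spans of $\T_t$ and $\T^\circ$ are within $O(\varepsilon)$ of each other. So $K(\cH^\perp)\lesssim\varepsilon\|\cH\|$, and clearly $\|\cH^\perp\|\le\|\cH\|$. With $\rho=p$, this piece contributes $O(\varepsilon^2\|\cH\|\log^2(2p))$ to the sum in Theorem \ref{thm:main}.

By telescoping over the modes, $\cH-\cH^\perp$ is a sum of $r_1+r_2+r_3$ tensors. Each is the outer product of a column $v$ of some $V_k$ with a matrix $A$, which is obtained from $\cH\times_kv^\top$ by multiplying by orthogonal projections. Hence
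\[
\rho^{1/q}s_\rho(A)\le K_q+C\varepsilon p^{1/q}\|\cH\|\qquad\text{for all }\rho .
\]
Split the singular value decomposition of $A$ into the index blocks $[\rho,2\rho)$, for $\rho=1,2,4,\dots$. Each resulting piece has ranks at most $\rho$ and spectral norm $s_\rho(A)$. Since $\nu\le\log(2p)$, it contributes $O((wK_q+\varepsilon^2\|\cH\|)\log^2(2p))$. There are $O(\log(2p))$ pieces, which proves the bound. For a matrix, split $\cH$ itself in this way. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:plower}

Write $\T=\Phi(x)$, where $x=(\cC,U_1,U_2,U_3)$ and the $U_k$ are orthonormal. Let $h_0=\ip\cH\T$. The paths below are kept constant after time $t$. They equal $\T$ at time $0$ and stay close enough to $\T$ to satisfy Assumption \ref{as:model}(2).

\subsection{Step 1: movement along one curve}

Let $g:[0,w]\to\operatorname{range}\Phi$ be $\theta$-Lipschitz, with $\theta<1$ and $g(0)=\T$. The path $\T_s=g(f_{t-s})$ is admissible. Put $\D_s=\T_s-\T$. The negative log-likelihood ratio of this path against the constant path is
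\[
\sum_s\big(\ip{\X_s}{\D_s}^2/2-\ip{\X_s}{\D_s}\xi_s\big)/\sigma^2 .
\]
By \eqref{eq:w}, under $\PP_0$ it has mean at most $\theta^2\ell$ and variance at most $3\theta^2\ell$. Change of measure and Chebyshev's inequality give, for $z>\theta^2$,
\begin{equation}\label{eq:twopoint}
\PP_0\big(\ip\cH{g(w)}\notin I\big)\le\alpha e^{z\ell}+\frac{3\theta^2}{(z-\theta^2)^2\ell}.
\end{equation}

\subsection{Step 2: parts (a) and (b)}

For $\theta=1/20$ and $z=1/4$, the right side of \eqref{eq:twopoint} is at most $0.2$. Also $\PP_0(h_0\notin I)\le0.05$. Applying this to the images of line segments under $\Phi$, we get
\[
\E_0|I|\ge\tfrac34\Omega,\qquad\Omega=\sup_{\|v\|\le cw}|\ip\cH{\Phi(x+v)}-h_0| .
\]
The function inside the absolute value is affine in each of the four blocks of $v$. Each of its multilinear components is bounded by $\Omega$: set the other blocks to zero and average over signs. The linear components give $\Omega\gtrsim wS$.

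For the second order, let $A^{ij}=\cH\times_3(U_3\cC_{ij\cdot})^\top$. Perturbing $U_1$ and $U_2$ by multiples of $ue_i^\top$ and $ve_j^\top$ produces the bilinear component $u^\top A^{ij}v$. Hence $\Omega\gtrsim w^2\|A^{ij}\|$. Since $s_{r_3}(\mathcal M_3(\cC))\ge1$,
\begin{equation}\label{eq:slices}
\text{every mode-3 slice equals }\textstyle\sum_{i,j}c_{ij}A^{ij}\text{ for some }|c_{ij}|\le1 .
\end{equation}
The other modes are symmetric, so $\Omega\gtrsim w^2K$. For the third order, perturb the three columns that correspond to the largest entry of $\cC$. This gives $\Omega\gtrsim w^3\|\cH\|$ and proves (a).

For (b), we may assume $S>0$. By Lemma \ref{lem:chart} with $\T^\circ=\T$, there is $v$ with $\|v\|\lesssim1$ and $D\Phi(x)v=P_\T\cH/S$. The curves $g_\pm(u)=\Phi(x\pm(1-\eta/2)uv)$ are $(1-\eta/4)$-Lipschitz on $[0,w]$. By \eqref{eq:multi},
\[
\ip\cH{g_\pm(w)}=h_0\pm(1-\eta/2)wS+O(w^2K+w^3\|\cH\|).
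\]
With $z=\theta=1-\eta/4$, the right side of \eqref{eq:twopoint} tends to zero as $\alpha\to0$. For small $\alpha$, the interval thus contains both values with probability at least $1-\eta/2$. This proves (b).

\subsection{Step 3: part (c)}

By symmetry, let $A$ be a mode-3 slice. Put $\rho'=\lceil\rho/(r_1r_2)\rceil$. If $\rho'\le2(r_1+r_2)$, the claim follows from (a), so assume otherwise.

By \eqref{eq:slices} and Weyl's inequality, $s_{\rho'}(A^{ij})\gtrsim s_\rho(A)$ for some $i,j$. By interlacing, the matrix $(I-U_1U_1^\top)A^{ij}(I-U_2U_2^\top)$ has $d=\rho'-r_1-r_2\asymp\rho$ singular values that are $\gtrsim s_\rho(A)$. Let $u_l,v_l$ be the corresponding singular vectors. For $\zeta\in\{\pm1\}^d$, put $u^\zeta=d^{-1/2}\sum_l\zeta_lu_l$ and $v^\zeta=d^{-1/2}\sum_l\zeta_lv_l$. For a small constant $\theta$, define
\begin{gather*}
z=w(\sqrt d/\ell)^{1/q},\qquad z_s=\theta\big(z-\Delta(t-s)^\beta\big)_+,\\
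\T_s^\zeta=\cC\times_1(U_1+z_su^\zeta e_i^\top)\times_2(U_2+z_sv^\zeta e_j^\top)\times_3U_3 .
\end{gather*}
Let $\D_s^\zeta=\T_s^\zeta-\T$, and take the noise at time $s$ to be $N(0,\sigma^2-\fn{\D_s^\zeta}^2)$. Since $z\le c\min(\sigma,1)$, this is admissible. By \eqref{eq:scales},
\[
M:=\sum_sz_s^2/\sigma^2\le\theta^2z^2\big(1+(z/\Delta)^{1/\beta}\big)/\sigma^2\lesssim\theta^2\sqrt d .
\]

Under each $\zeta$ and under $\PP_0$, the pair $(\X_s,y_s-\ip{\X_s}\T)$ is Gaussian with the same two marginals. Only the cross-covariance differs: it is $\D_s^\zeta$ under $\zeta$ and zero under $\PP_0$. The Hermite expansion of the likelihood ratios $\Lambda_\zeta$ (Mehler's formula) gives
\[
\E_0\Lambda_\zeta\Lambda_{\zeta'}=\prod_s\sum_{k\ge0}x_s^k=\prod_s(1-x_s)^{-1},\qquad x_s=\ip{\D_s^\zeta}{\D_s^{\zeta'}}/\sigma^2 .
\]
Put $Y=\ip\zeta{\zeta'}/d$. By orthogonality, $\sigma^2x_s=c_1z_s^2Y+c_2z_s^4Y^2$, with $0\le c_1,c_2\lesssim1$. Since $|x_s|\le1/2$, the product is at most $\exp(c_1MY+CMY^2)$. For independent uniform $\zeta$ and $\zeta'$,
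\[
\E e^{2c_1MY}\le e^{2c_1^2M^2/d},\qquad\E e^{2CMY^2}\le(1-4CM/d)^{-1/2}.
\]
By Cauchy--Schwarz, the average of $\E_0\Lambda_\zeta\Lambda_{\zeta'}$ is at most $2$ when $\theta$ is small.

The change in the target is
\[
\ip\cH{\D_t^\zeta}=(\text{an odd function of }\zeta)+\theta^2z^2(u^\zeta)^\top A^{ij}v^\zeta .
\]
The last term is at least $\delta:=cz^2s_\rho(A)$. So the target is at least $h_0+\delta$ for at least half of the sign vectors. Mix uniformly over those vectors. The likelihood ratio of this mixture has second moment at most $8$. Under the mixture, $I$ meets $[h_0+\delta,\infty)$ with probability at least $1-\alpha$. By Cauchy--Schwarz again,
\[
\PP_0(|I|\ge\delta)\ge(1-\alpha)^2/8-\alpha>0.06 .
\]
Since $z^2\asymp\ell^{-2/q}w^2\rho^{1/q}$, part (c) follows. \qed

\section{Proof of Theorem \ref{thm:selfnoise}}

We work in the linear space $\mathbb L=\{\cC\times_1A\times_2U_2\times_3U_3:A\in\mathbb R^{p\times r_1}\}$. It contains $\T$ and $\cH$. Its elements near $\T$ have rank $r$, and $S(\cH)=1$ at each of them. The subspace $\mathbb L_0$ defined by $U_1^\top A=0$ is orthogonal to $\cH$ and has dimension $d\ge p/2$.

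Draw $\D\sim N(0,\sigma'^2I/d)$ in $\mathbb L_0$. Let $k=\lfloor p/16\rfloor$. Let $\phi_s$ equal $0$ up to time $t-2k$, rise linearly to $1$ at time $t-k$, and equal $1$ afterwards. For a small constant $\theta$ and $\iota\in\{0,1\}$, set
\[
z=\theta(\sigma'^2\Delta^{1/\beta})^{1/q},\qquad z_s=\tfrac12\big(z-\Delta(t-s)^\beta\big)_+,\qquad\T_s^\iota=\T+\phi_s\D+\iota z_s\cH .
\]
Since $\Delta\le\sigma'\le c\Delta p^\beta$, we have $z\le\theta\sigma'$ and $\sum_sz_s^2\lesssim\theta^2\sigma'^2$. Moreover, $z_s=0$ unless $\phi_s=1$. Both paths are admissible when $\fn\D\le2\sigma'$, which has probability at least $1-e^{-cp}$.

Condition on the design and integrate out $\D$. The last $2k$ residuals $y_s-\ip{\X_s}\T$ are then Gaussian with covariance
\[
\sigma^2I+(\sigma'^2/d)\operatorname{diag}(\phi)\,WW^\top\operatorname{diag}(\phi),
\]
where $W$ is a $2k\times d$ standard Gaussian matrix. As $2k\le d/4$, the standard bound on its smallest singular value gives $WW^\top\succeq(d/16)I$ with probability at least $1-e^{-cp}$. On this event, the conditional Kullback--Leibler divergence between $\iota=0$ and $\iota=1$ is at most $8\sum_sz_s^2\ip{\X_s}\cH^2/\sigma'^2$. This quantity has expectation $O(\theta^2)$.

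By Pinsker's inequality, the two mixtures are within $0.1$ in total variation for small $\theta$ and large $p$. Their targets are nonrandom and differ by $z/2$. Under $\iota=0$, therefore, with probability at least $1/2$ the path is admissible and $I$ contains both targets. Hence $\E|I|\ge z/4$ for some admissible $\D$. \qed

\section{Proof of Corollary \ref{cor:threshold}}\label{sec:pthreshold}

For (a), apply Theorem \ref{thm:main} with $m=1$ and $\rho_1=p$. Then $\nu_1\to0$ and $K\le\|\cH\|=O(S)$, so the half-length is at most $(1+\eta+o(1))wS$. Theorem \ref{thm:lower}(b) gives the lower bound $(1-\eta-o(1))wS$. Let $\eta$ tend to zero sufficiently slowly.

For (b), let $u_k$ be a unit vector in the mode-$k$ span of $\T$, and put
\[
M=\ell^{-3/2}\min(\varepsilon/\mu,\ \mu/w),
\]
which tends to infinity.

Suppose first that $\lambda\ge\sigma\sqrt{\ell M}$. Then $\mu=\sigma$, and \eqref{eq:scales} gives $\Delta p^\beta/\sigma\asymp((\varepsilon/\sigma)^q/\ell)^\beta\gg\sqrt\ell$. Apply Theorem \ref{thm:selfnoise} with $\sigma'=c\min(\Delta p^\beta,\lambda)$. It yields
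\[
\E|I|/(wS)\gtrsim\big(\sigma'^2/(\sigma^2\ell)\big)^{1/q}\to\infty .
\]

Otherwise $\mu\ge\lambda/\sqrt{\ell M}$. Take $\cH=O\otimes u_3$, where $O$ is a $p\times p$ orthogonal matrix with $Ou_2=u_1$. Then $1=\|\cH\|\le S\lesssim1$, and $O$ is a slice of $\cH$. Apply Theorem \ref{thm:lower}(c) with $\rho=\min\{p,\lfloor(c\mu/w)^{2q}\rfloor\}$. Since $q\ge3$,
\[
\frac{\E_0|I|}{wS}\gtrsim\ell^{-2/q}\,\frac\mu\lambda\,\min\Big(\frac\varepsilon\mu,\frac\mu w\Big)\ge\sqrt M\to\infty .\qquad\qed
\]

\end{document}
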